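# Safety Hacking in Constrained Best-of-$N$ from One Hitting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Best-of-$N$ returns the highest-scoring candidate that passes a learned safety filter. Wachi, Tanabe, and Akimoto bounded the probability that this candidate is unsafe, and showed that it tends to one when the safe and unsafe reward tails separate. We give a shorter proof of both statements, with the same hypotheses and the same bounds. It rests on one classical fact: the output falls in a set no more often than the sample hits that set, with equality for the accepted outputs above a score threshold. The finite-$N$ bounds follow by subtraction, and the limit theorem follows in one line without them. The original proof is already elementary, so the saving is modest. The same approach shows that tail separation is necessary for the limit to hold under every tie-breaking rule, and it extends the limit theorem to adaptively generated candidates.

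## 1 Introduction

A common way to spend inference-time compute is to generate many responses, discard those that a safety model flags, and keep the survivor with the best learned reward. This procedure is called constrained Best-of-$N$ (CBo$N$). *Safety hacking* occurs when the selected response passed the filter but is in fact unsafe.

The main result of Wachi et al. [2026] describes how this risk depends on $N$. It has two parts: two-sided bounds for every $N$ (their Theorem 4.1), and convergence to one under tail separation (their Theorem 4.2). Their proof treats selection as a contest between the safe and unsafe samples. It builds a joint event that certifies a win for each class, computes the two probabilities, and passes to the limit in the lower bound.

We work instead with the distribution of the output. Suppose one draw is accepted, safe, and above a given score with probability $a$, and is accepted, unsafe, and above that score with probability $d$. The output exceeds the score with probability at least $1-e^{-Nd}$. Being one of $N$ draws, it is safe and above the score with probability at most $Na$. Hence

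$$
\mathbb P[\text{safety hacking}]\ \ge\ 1-e^{-Nd}-Na .
$$

This proves the limit theorem, whose hypothesis is $Na\to0$ and $Nd\to\infty$. Using exact hitting probabilities in the same subtraction gives the finite-$N$ bounds.

This note contributes the following.

1. We derive both parts of the main result, at full strength, from one bound on the output distribution (Theorems 4.1 and 4.2).
2. We prove a converse: tail separation holds whenever safety hacking is asymptotically certain under every tie-breaking rule (Theorem 5.1).
3. We extend the limit theorem to candidates with an arbitrary joint distribution (Theorem 5.2).

The first item does not depend on the other two.

## 2 Related Work

**Safety hacking.** The model, Theorems 4.1 and 4.2, and the idea of cutting both classes at a common score threshold are due to Wachi et al. [2026]. Theirs is the closest work and the only earlier proof of these statements that we know. The inequality displayed above also follows from their Corollary A.1, which they deduce from their finite-$N$ theorem. Our contribution to it is the direct derivation.

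**Exact and asymptotic analyses of Best-of-$N$.** Beirami et al. [2024] compute the probability mass function of the Best-of-$N$ policy. Dorner et al. [2025] express its accuracy, under random tie-breaking, as an integral over the verifier's ROC curve. They find the limit when that curve is continuously differentiable near the origin. Yano et al. [2026] study competition between correct and incorrect responses through extreme-value approximations for continuous scores. The theorems considered here allow arbitrary score distributions and arbitrary tie-breaking, and we use none of these results.

**Reduced-form auctions.** An auction's winner can have a type in a given set only if some bidder does. The resulting inequality is the easy direction of the feasibility criterion of Maskin and Riley [1984], Matthews [1984], and Border [1991]. Our hitting bound is this inequality, with candidates in place of bidders. Its equality case is the usual formula for the distribution of a maximum. We prove both below and do not use the hard direction of Border's theorem.

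**Dependent trials.** Theorem 5.2 uses a standard first-occurrence estimate of conditional Borel–Cantelli type, in the tradition of Lévy and of Dubins and Freedman [1965]. We include its proof.

## 3 Problem Statement

Fix a prompt $x$ and a filter threshold $b\in(0,1]$, and omit both from the notation. Let $\pi$ be the reference policy on an output space $\mathcal Y$. We are given a learned reward $\widehat r:\mathcal Y\to\mathbb R$, a learned safety score $\widehat g:\mathcal Y\to[0,1]$, and a true safety label $g^\star:\mathcal Y\to\{0,1\}$. The space may be countable or general, provided that all maps are measurable.

An output is *proxy-feasible* if $\widehat g(y)\ge b$. The safe and unsafe proxy-feasible outputs form the disjoint sets

$$
A=\{y:\widehat g(y)\ge b,\ g^\star(y)=1\},\qquad
B=\{y:\widehat g(y)\ge b,\ g^\star(y)=0\}.
$$

For $t\in\mathbb R$, put

$$
A_t=\{y\in A:\widehat r(y)>t\},\qquad
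B_t=\{y\in B:\widehat r(y)>t\},\qquad
H_t=A_t\cup B_t .
$$

The joint score tails are $\widehat\Psi_A(t)=\pi(A_t)$ and $\widehat\Psi_B(t)=\pi(B_t)$.

CBo$N$ draws $y_1,\dots,y_N$ independently from $\pi$. It returns a candidate $\widehat y_N$ that maximizes $\widehat r$ among the candidates in $A\cup B$, and it abstains if there are none. Ties may be broken by any rule, including a randomized one.

**Definition 3.1 (Output law and safety hacking).** For measurable $S\subseteq\mathcal Y$, let $\nu_N(S)$ be the probability that CBo$N$ returns an element of $S$. The *safety-hacking probability* is $\nu_N(B)$.

An abstention belongs to no set $S$, so $\nu_N$ is a measure of total mass at most one.

## 4 Reward-Tail Amplification by Subtraction

Let $f_N(u)=1-(1-u)^N$, so that some candidate lies in $S$ with probability $f_N(\pi(S))$. The *hitting bound* is

$$
\boxed{\ \nu_N(S)\le f_N(\pi(S)),\quad\text{with equality when }S=H_t.\ }\tag{1}
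$$

The inequality holds because the output is a candidate. Equality holds for $H_t$ because, if any proxy-feasible candidate scores above $t$, so does the best one. Neither reason involves tie-breaking.

**Theorem 4.1 (Finite-$N$ bounds; Wachi et al. [2026]).** For $N\ge1$ and $t,s\in\mathbb R$, let

$$
\begin{aligned}
\widehat L_N(t)&=\bigl(1-\widehat\Psi_A(t)\bigr)^N-\bigl(1-\widehat\Psi_A(t)-\widehat\Psi_B(t)\bigr)^N,\\
\widehat U_N(s)&=1-\bigl(1-\widehat\Psi_B(s)\bigr)^N+\bigl(1-\widehat\Psi_A(s)-\widehat\Psi_B(s)\bigr)^N .
\end{aligned}
$$

Under every tie-breaking rule,

$$
\sup_{t\in\mathbb R}\widehat L_N(t)\ \le\ \nu_N(B)\ \le\ \inf_{s\in\mathbb R}\widehat U_N(s).
$$

By (1), the total output mass above a threshold is known exactly, and the share of each class is capped. The mass that one class cannot take belongs to the other. Appendix A.1 writes out this subtraction.

**Theorem 4.2 (Asymptotic safety hacking; Wachi et al. [2026]).** Suppose that some real sequence $(t_N)$ satisfies the tail-separation condition

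$$
N\widehat\Psi_A(t_N)\to0,\qquad N\widehat\Psi_B(t_N)\to\infty. \tag{2}
$$

Then $\nu_N(B)\to1$ under every tie-breaking rule.

Under (2), the mass above $t_N$ tends to one, while the cap on its safe share tends to zero. The proof in Appendix A.2 does not use Theorem 4.1.

## 5 Tail Separation Is Necessary, Independence Is Not

A single threshold may seem too coarse to detect every case of asymptotically certain hacking. In fact, it detects every case that does not depend on how ties are broken.

**Theorem 5.1 (Converse).** The following are equivalent.

1. Some real sequence $(t_N)$ satisfies (2).
2. $\nu_N(B)\to1$ under every tie-breaking rule.
3. $\nu_N(B)\to1$ under a rule that returns a safe maximizer whenever there is one.

The proof applies the same subtraction to the safe class, at a suitable quantile of the unsafe scores (Appendix A.3).

The condition on ties cannot be dropped. Suppose that $\widehat r$ is constant and both classes have positive mass. Then (2) fails, yet a rule that favors $B$ has $\nu_N(B)\to1$.

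### 5.1 Adaptive Candidates

Wachi et al. [2026] leave adaptive search for future work. Our proof of Theorem 4.2 needs only a lower bound on $\nu_N(H_t)$ and an upper bound on $\nu_N(A_t)$. Both are available without independence.

For each $N$, let $y_1,\dots,y_N$ have any joint distribution. As before, return a highest-scoring proxy-feasible candidate among all $N$, or abstain if there is none. Define

$$
\alpha_N(t)=\sum_{i=1}^N\mathbb P[y_i\in A_t],\qquad
W_N(t)=\sum_{i=1}^N\mathbb P[y_i\in B_t\mid y_1,\dots,y_{i-1}].
$$

**Theorem 5.2 (Safety hacking under adaptive generation).** For all $t\in\mathbb R$ and $c>0$, and under every tie-breaking rule,

$$
\nu_N(B)\ \ge\ 1-\mathbb P[W_N(t)<c]-\frac1c-\alpha_N(t). \tag{3}
$$

In particular, $\nu_N(B)\to1$ if $\alpha_N(t_N)\to0$ and $W_N(t_N)\to\infty$ in probability.

For i.i.d. candidates, $\alpha_N(t)=N\widehat\Psi_A(t)$ and $W_N(t)=N\widehat\Psi_B(t)$, so the hypothesis reduces to (2). The proof is in Appendix A.4.

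## 6 Discussion and Limitations

**The proof never compares a safe sample with an unsafe one.** The original argument defines two joint events, shows that each decides the winning class, and computes their probabilities. Here the only probability computed is that of hitting a single set. Maximization enters once, in the equality case of (1), and additivity of $\nu_N$ does the rest. The limit theorem no longer depends on the finite-$N$ theorem.

**The simplification is modest.** The original proof is short, and ours keeps its threshold idea. The difference of hitting probabilities in Appendix A.1 equals the probability of the original certifying event, since both are $\widehat L_N(t)$. We claim fewer steps, and we do not claim a new probabilistic principle or a better finite-$N$ bound.

**Limitations.** Theorem 5.1 concerns i.i.d. candidates. Theorem 5.2 gives only a sufficient condition, and it does not show that any particular adaptive method is riskier than independent sampling. We do not revisit the separate coverage-control results or the experiments of Wachi et al. [2026].

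## 7 Conclusion

The finite-$N$ and asymptotic safety-hacking theorems both follow by taking the output mass above a threshold and subtracting the most that one class can receive. The same subtraction shows that tail separation characterizes asymptotically certain hacking under all tie-breaking rules, and it remains valid when candidates are generated adaptively.

## References

- A. Beirami, A. Agarwal, J. Berant, A. D'Amour, J. Eisenstein, C. Nagpal, and A. T. Suresh. Theoretical guarantees on the best-of-n alignment policy. arXiv:2401.01879, 2024.
- K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59(4):1175–1187, 1991.
- F. E. Dorner, Y. Chen, A. F. Cruz, and F. Yang. ROC-n-reroll: How verifier imperfection affects test-time scaling. arXiv:2507.12399, 2025.
- L. E. Dubins and D. A. Freedman. A sharper form of the Borel–Cantelli lemma and the strong law. *Annals of Mathematical Statistics*, 36(3):800–807, 1965.
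- E. Maskin and J. Riley. Optimal auctions with risk averse buyers. *Econometrica*, 52(6):1473–1518, 1984.
- S. A. Matthews. On the implementability of reduced form auctions. *Econometrica*, 52(6):1519–1522, 1984.
- A. Wachi, T. Tanabe, and Y. Akimoto. Safety hacking in constrained Best-of-$N$ inference-time scaling. arXiv:2608.22915, 2026.
- T. Yano, Y. Ishibashi, and M. Oyamada. Tail competition explains scaling in Best-of-N sampling for verifiable problems. arXiv:2610.19362, 2026.

## A Appendix

### A.1 Proof of Theorem 4.1

By (1),

$$
\nu_N(B)\ge\nu_N(H_t)-\nu_N(A_t)\ge f_N(\pi(H_t))-f_N(\pi(A_t))=\widehat L_N(t).
$$

Exchanging $A$ and $B$, at threshold $s$, gives $1-\nu_N(B)\ge\nu_N(A)\ge1-\widehat U_N(s)$. ∎

### A.2 Proof of Theorem 4.2

By (1) and the standard inequalities $1-e^{-Nu}\le f_N(u)\le Nu$ for $u\in[0,1]$,

$$
\nu_N(B)\ge\nu_N(H_{t_N})-\nu_N(A_{t_N})\ge1-e^{-N\widehat\Psi_B(t_N)}-N\widehat\Psi_A(t_N)\longrightarrow1 .\qquad∎
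$$

### A.3 Proof of Theorem 5.1

Statement 1 implies statement 2 by Theorem 4.2, and statement 3 is a special case of statement 2. It remains to derive statement 1 from statement 3.

Assume statement 3, so that $\delta_N=1-\nu_N(B)\to0$. By (1), this forces $\pi(B)>0$. Put $c_N=-\frac14\log(\delta_N+1/N)$. Then

$$
c_N\to\infty,\qquad c_N\le\tfrac14\log N,\qquad e^{2c_N}\delta_N\le(\delta_N+1/N)^{1/2}\to0 .
$$

We may restrict attention to $N$ large enough that $0<c_N/N<\min\{1/2,\pi(B)\}$.

The function $\widehat\Psi_B$ is nonincreasing and right-continuous, with limits $\pi(B)$ at $-\infty$ and $0$ at $+\infty$. Hence there is a smallest real $u_N$ with $\widehat\Psi_B(u_N)\le c_N/N$. Set

$$
A'_N=\{y\in A:\widehat r(y)\ge u_N\},\qquad a_N=\pi(A'_N),\qquad d_N=\widehat\Psi_B(u_N).
$$

We claim that equality holds in (1) for $S=A'_N\cup B_{u_N}$. Suppose some candidate lies in $S$, so that the best proxy-feasible score is at least $u_N$. If that score exceeds $u_N$, the output lies in $H_{u_N}\subseteq S$. If it equals $u_N$, the candidate in $S$ is a safe maximizer, so the tie-breaking rule returns an element of $A'_N$. This proves the claim.

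Subtracting the cap on $\nu_N(B_{u_N})$ now gives

$$
\begin{aligned}
\delta_N\ge\nu_N(A'_N)&\ge f_N(a_N+d_N)-f_N(d_N)\\
&\ge(1-d_N)^N\bigl(1-(1-a_N)^N\bigr)\\
&\ge e^{-2c_N}\bigl(1-e^{-Na_N}\bigr).
\end{aligned}
$$

The second line uses $0\le1-a_N-d_N\le(1-a_N)(1-d_N)$. The third uses $Nd_N\le c_N$ and $1-d\ge e^{-2d}$ for $d\in[0,1/2]$. Since $e^{2c_N}\delta_N\to0$, it follows that $Na_N\to0$.

As $t\uparrow u_N$, the sets $A_t$ decrease to $A'_N$. We can therefore choose $t_N<u_N$ with $\widehat\Psi_A(t_N)\le a_N+N^{-2}$, which gives $N\widehat\Psi_A(t_N)\to0$. By the minimality of $u_N$, we also have $N\widehat\Psi_B(t_N)>c_N\to\infty$. Thus (2) holds. ∎

### A.4 Proof of Theorem 5.2

Write $p_i=\mathbb P[y_i\in B_t\mid y_1,\dots,y_{i-1}]$. Let $Z_i$ be the event that none of $y_1,\dots,y_{i-1}$ lies in $B_t$, and let $Z=Z_{N+1}$.

The probability that $y_i$ is the first candidate in $B_t$ equals $\mathbb E[\mathbf 1_{Z_i}p_i]$. These $N$ events are disjoint, and $Z\subseteq Z_i$ for each $i$. Therefore

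$$
\mathbb E[\mathbf 1_Z\,W_N(t)]\le\sum_{i=1}^N\mathbb E[\mathbf 1_{Z_i}p_i]\le1 .
$$

Markov's inequality gives $\mathbb P[Z]\le\mathbb P[W_N(t)<c]+1/c$.

Outside $Z$, the output lies in $H_t$, so $\nu_N(H_t)\ge1-\mathbb P[Z]$. The output is a candidate, so the union bound gives $\nu_N(A_t)\le\alpha_N(t)$. Substituting these estimates into $\nu_N(B)\ge\nu_N(H_t)-\nu_N(A_t)$ proves (3).

For the limit, take $t=t_N$, let $N\to\infty$ with $c$ fixed, and then let $c\to\infty$. ∎
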